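# SHARP EXPONENTS IN THE STABLE TURNPIKE THEOREM FOR VON NEUMANN MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that $\delta$-approximate trajectories of certain disperse dynamical systems with a Lyapunov function stay $\epsilon$-close to the turnpike set on at most $Q$ intervals which cover all but $L$ dates. We determine how far these constants can be improved for polyhedral von Neumann models with $n\ge5$ goods, growth factor one and positive, strictly complementary prices. Put $\kappa_n=\frac12\max\{3(n-2),\lfloor (n+1)^2/8\rfloor\}$. We construct models with rational data in which $1/\delta$, $L$ and $Q$ must grow at least like the powers $\kappa_n$, $\kappa_n-\frac12$ and $\kappa_{n-1}$ of $1/\epsilon$. Conversely, any larger exponents suffice for every model whose frequencies satisfy a Diophantine condition of full measure. Without an arithmetic condition there is no common modulus of stability, even for six goods.

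*2020 Mathematics Subject Classification.* 37B25, 49J53, 91B62, 11J20.

*Key words and phrases.* Diophantine approximation, Lyapunov function, set-valued mapping, turnpike, von Neumann model.

## 1. Introduction

Rubinov [10] proposed discrete disperse dynamical systems as an abstraction of the von Neumann–Gale growth model [6] and attached to each of them a turnpike set $\Omega(a)$. For systems with a Lyapunov function whose two-sided trajectories of constant value lie in $\Omega(a)$, Zaslavski showed that the weak turnpike property survives small perturbations. He did so first on compact spaces [11] and then on spaces with compact balls [12, Theorem 2.6]. For each $\epsilon>0$ the latter theorem provides a permitted error $\delta$, a bound $L$ on the number of exceptional dates and a bound $Q$ on the number of stays near the turnpike. Its proof uses compactness and gives no estimates.

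The classical source of estimates is the value loss argument of Radner [9]. In a polyhedral model it shows that a trajectory spends $O(1/\epsilon)$ periods at distance more than $\epsilon$ from the von Neumann facet. McKenzie [7, 8] passed from the facet to the turnpike by studying a linear difference system on the facet, where characteristic roots of modulus one are the obstacle. Slow turnpike behavior caused by neutral modes has recently been studied for linear-quadratic problems [4, 13]. For single-valued linear systems, D'Costa et al. [3] bounded escape times by combining a quantitative Kronecker theorem with Baker's theorem, and we use this idea too. As far as we know, the optimal size of the constants of [11, 12] has not been determined for von Neumann models.

In the present paper we find the worst-case exponents of all three constants for polyhedral models with $n\ge5$ goods, positive strictly complementary prices and Diophantine frequencies. They are asymptotic to $n^2/16$. In particular, a perturbation of the technology of size $\delta$ can move the turnpike set by about $\delta^{16/n^2}$, whereas the eigenvalues of an $n\times n$ matrix move by $O(\delta^{1/n})$.

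The quadratic growth comes from two effects. With $m$ irrational rotations, a state can lie $\epsilon$ outside the turnpike set for $\epsilon^{-m/2}$ periods before it violates a constraint. With a Jordan block of size $k$, a motion on the time scale $W$ requires errors of size only $W^{-k}$. When the two are combined, the dimensions add and the exponents multiply. The matching upper bound is obtained by averaging time shifts of an approximate trajectory until it becomes recurrent.

## 2. Preliminaries

Let $X=\mathbb R^n_+$. The metric $\rho$ on $\mathbb R^n$ and the metric $\rho_1$ on $\mathbb R^n\times\mathbb R^n$ are induced by the $\ell^1$ norm $\|\cdot\|$. A *model with $n$ goods* is a polyhedral convex cone $\mathcal A\subset X\times X$ satisfying the following assumptions.

(A1) If $(x,y)\in\mathcal A$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in\mathcal A$.

(A2) $\mathcal A$ contains a nonzero pair $(x,x)$, and there is a linear function $\phi$ with positive coefficients such that $\phi(y)\le\phi(x)$ for all $(x,y)\in\mathcal A$.

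The model is *rational* if it is generated by rational vectors. Put $a(x)=\{y:(x,y)\in\mathcal A\}$. A *trajectory* is a sequence with $x_{t+1}\in a(x_t)$. The *turnpike set* $\Omega(a)$ is the closure of the set of cluster points of all trajectories $\{x_t\}_{t=0}^\infty$. The *von Neumann facet* is
$$F=\{(x,y)\in\mathcal A:\ \phi(x)=\phi(y)\}.$$
We call $\phi$ *strictly complementary* if the relative interior of $F$ contains a nonzero pair $(\bar x,\bar x)$. The next two facts are essentially classical and are proved in Section 3.

**Proposition 2.1.** *In every model $\phi$ can be chosen strictly complementary.*

From now on we fix such a $\phi$ and $\bar x$, and choose the units of the goods so that $\phi(x)=\|x\|$ on $X$.

**Proposition 2.2.** *There is a decomposition $\mathbb R^n=X_f\oplus X_s\oplus X_u\oplus X_c$ such that $V=\operatorname{span}F$ is the direct sum of linear relations on these four spaces, of the following forms.*

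1. *On $X_f$, a direct sum of relations $\{(x,y)\in\mathbb R^j\times\mathbb R^j: y^{(i)}=x^{(i+1)},\ i<j\}$.*
2. *On $X_s$ and $X_u$, subspaces of $\{y=K_sx\}$ and $\{x=K_uy\}$, where $K_s$ and $K_u$ have spectral radius less than one.*
3. *On $X_c$, the graph of a linear map $J$ whose eigenvalues have modulus one.*

*The map $J$ has a Jordan block of size one with eigenvalue $1$. If the model is rational, the eigenvalues of $J$ are algebraic.*

Let $k_1\ge k_2\ge\cdots$ be the sizes of the complex Jordan blocks of $J$, with $k_2=0$ if there is only one. Write the eigenvalues as $\exp(2\pi i\theta)$. Among the numbers $\theta$ choose $\alpha_1,\dots,\alpha_m$ so that $1,\alpha_1,\dots,\alpha_m$ is a basis of the rational span of $1$ and all the $\theta$. We call $\alpha$ the *frequency vector*. Denote by $\langle\cdot\rangle$ the distance to $\mathbb Z$ and set
$$\eta(R)=\min\{\langle r\cdot\alpha\rangle:\ r\in\mathbb Z^m,\ 0<\max_j|r_j|\le R\},$$
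with $\eta(R)=1$ if $m=0$. By Dirichlet's theorem, $\eta(R)\le R^{-m}$ for natural numbers $R$. One of our results uses the opposite inequality.

(A3) $\eta(R)\ge R^{-m-o(1)}$ as $R\to\infty$.

This holds if all eigenvalues of $J$ are roots of unity. By the Borel–Cantelli lemma it also holds for almost every $\alpha\in\mathbb R^m$.

Let $0<\delta\le1$. A sequence $\{x_t\}_{t=0}^T\subset X$ with $\|x_0\|\le1$ is a *$\delta$-path* if there is a function $\psi\ge\phi-1$ on $X$ such that $|\psi(x)-\phi(x)|\le\delta$ for $\|x\|\le3$ and
$$\psi(x_{t+1})\le\psi(x_t),\qquad \rho_1((x_t,x_{t+1}),\mathcal A)\le\delta,\qquad 0\le t<T.$$
A triple $(\delta,L,Q)$ is *$\epsilon$-admissible* if, for every $\delta$-path, all but at most $L$ of the dates $0,\dots,T$ are covered by at most $Q$ disjoint intervals $\{a_i,\dots,b_i\}$, $a_i<b_i$, on which $\rho(x_t,\Omega(a))\le\epsilon$.

This is the conclusion of [12, Theorem 2.6] with $M=1$. The hypotheses of that theorem hold for all our models (see Section 5). Set
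$$\kappa_n=\tfrac12\max\{3(n-2),\ \lfloor (n+1)^2/8\rfloor\}.$$
The first entry gives the maximum for $4\le n\le19$ and the second for $n\ge20$. Our main result is proved in Section 7.

**Theorem 2.3.** *Let $n\ge5$.*

1. *For every model with $n$ goods satisfying (A3), every $\gamma>0$ and all sufficiently small $\epsilon>0$, the triple*
$$\delta=\epsilon^{\kappa_n+\gamma},\qquad L=\epsilon^{-\kappa_n+1/2-\gamma},\qquad Q=\epsilon^{-\kappa_{n-1}-\gamma}$$
*is $\epsilon$-admissible.*

2. *For each of the inequalities*
$$\delta\le C\epsilon^{\kappa_n},\qquad L\ge c\,\epsilon^{-\kappa_n+1/2},\qquad Q\ge c\,\epsilon^{-\kappa_{n-1}}$$
*there are $c,C>0$ and a rational model with $n$ goods in which it holds for all sufficiently small $\epsilon$ and every $\epsilon$-admissible triple. The same is true with a model satisfying (A3) in place of a rational one.*

Thus none of the three exponents can be improved, even at the expense of the other two constants. The lower bounds use only $\psi=\phi$, and those for $L$ and $Q$ use only exact trajectories.

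Theorem 2.3 rests on two results which need no Diophantine condition. They are proved in Sections 5 and 6.

**Theorem 2.4.** *For an arbitrary model put*
$$k=\max\{k_1,3\},\quad l=\max\{k_2,2\},\quad W=R\max\{R^2,1/\eta(R)\},\quad U=RW.$$
*There is $C>0$ such that for all large integers $R$ both of the following triples are $CR^{-2}$-admissible:*
$$\big(C^{-1}W^{-k},\ CW^k,\ CW^{k-1}\big),\tag{2.1}$$
$$\big(C^{-1}(W^k+U^l)^{-1},\ C(W^k/R+U^l),\ C(W^{k-1}+U^{l-1})\big).\tag{2.2}$$

**Theorem 2.5.** *Let $k\ge3$ be an integer and consider one of the following cases:*

(a) *$m\ge1$, the numbers $1,\alpha_1,\dots,\alpha_m$ are rationally independent, $n=k+2m+1$ and $W=R/\eta(R)$;*

(b) *$m=0$, $n=k+2$ and $W=R^3$.*

*There are a model with $n$ goods, $k_1=k$ and frequency vector $\alpha$, and constants $c,C>0$ depending only on $n$, such that the following holds for all large integers $R$.*

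1. *Every $cR^{-2}$-admissible triple satisfies $\delta\le CW^{-k}$, $L\ge cW^k/R$ and $Q\ge cW^{k-1}$.*
2. *There is a model $\mathcal B\supset\mathcal A$ with the same $\phi$ such that $\rho_1((x,y),\mathcal A)\le CW^{-k}\|x\|$ on $\mathcal B$, and its turnpike set contains a unit vector at distance more than $cR^{-2}$ from $\Omega(a)$.*

*The model $\mathcal A$ is rational in case (b), and in case (a) if all $\exp(2\pi i\alpha_j)$ belong to $\mathbb Q(i)$.*

For $m\ge2$ the quantity $W$ is the same in Theorems 2.4 and 2.5, whatever the vector $\alpha$. The next two statements are also proved in Section 7.

**Corollary 2.6.**

1. *For every rational model there is $K$ such that $(\epsilon^K,\epsilon^{-K},\epsilon^{-K})$ is $\epsilon$-admissible for all small $\epsilon$.*
2. *For every function $f:(0,1)\to(0,1)$ there are a model with six goods and a sequence $\epsilon_j\to0$ such that every $\epsilon_j$-admissible triple has $\delta\le f(\epsilon_j)$.*

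We do not know whether all rational models satisfy (A3). For them we therefore claim only the lower bounds of Theorem 2.3 and the polynomial upper bound above.

Large exponents require a turnpike set of dimension greater than one. Under property (P1) of [12], which says that $\phi$ is injective on $\Omega(a)$, the classical reasoning of [7, 8] applies.

**Proposition 2.7.** *If a model satisfies (P1), there is $C$ such that $(\epsilon/C,C/\epsilon,C/\epsilon)$ is $\epsilon$-admissible for all small $\epsilon$.*

Constants in $O(\cdot)$ depend only on the model. We write $\Delta w_t=w_{t+1}-w_t$ and denote by $x^c$ the component of $x$ in $X_c$.

## 3. Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* The cone $G=\{x-y:(x,y)\in\mathcal A\}$ is defined by finitely many linear inequalities $\chi_i\ge0$. Replace $\phi$ by $\phi+\tau\sum\chi_i$ with $\tau>0$ small. Then (A2) still holds, and $F=\{(x,y)\in\mathcal A: y-x\in G\}\ne\{0\}$.

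Take $(x,y)$ in the relative interior of $F$ and $(x',y')\in\mathcal A$ with $x'-y'=y-x$. Then $(x',y')\in F$. The sum of the two pairs is a nonzero diagonal point in the relative interior of $F$. Proposition 2.1 is proved.

*Proof of Proposition 2.2.* Write $V=\{(x,y):Ey=Gx\}$ with real matrices $E,G$. By Kronecker's canonical form [5, Chapter XII], invertible real changes of the variables and of the equations split this system into blocks of four types:

- the relations in item 1;
- systems $y^{(1)}=0$, $y^{(i+1)}=x^{(i)}$ for $i<j$, $x^{(j)}=0$;
- systems $x=Ky$ with $K$ nilpotent;
- a system $y=Kx$.

Put the second type in $X_s$ and the third in $X_u$, and split the last according to the moduli of the eigenvalues. The eigenvalues of the last block are the values of $\lambda$ at which the rank of $\lambda E-G$ drops. For a rational model, $E$ and $G$ can be taken rational, so these values are algebraic.

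On $V$ we have $\phi(x)=\phi(y)$. Every point of $X_f$ can be led to $0$ by finitely many steps in $V$, so $\phi=0$ on $X_f$. The components of $\bar x$ in $X_s$ and $X_u$ vanish. Hence $J\bar x^c=\bar x^c$ and $\phi(\bar x^c)>0$. The line through $\bar x^c$ thus has the $J$-invariant complement $X_c\cap\ker\phi$. Proposition 2.2 is proved.

## 4. Auxiliary results for Theorem 2.4

Write $J=S(\mathrm{Id}+D)$, where $S$ is semisimple, $D$ is nilpotent and $SD=DS$. The powers $S^t$, $t\in\mathbb Z$, are uniformly bounded. For a $\delta$-path put
$$\psi_t=\psi(x_t),\qquad d_t=\rho_1((x_t,x_{t+1}),F),\qquad z_t=S^{-t}x_t^c.$$
The sequence $\psi_t$ is nonincreasing, $-1\le\psi_t\le2$, and $\|x_t\|\le3$.

The cone $\mathcal A$ has finitely many generators, and $\phi(x)-\phi(y)>0$ at those outside $F$. Therefore $\rho_1((x,y),F)=O(\phi(x)-\phi(y))$ on $\mathcal A$. It follows that
$$d_t=O(\delta+\psi_t-\psi_{t+1}),\qquad \Delta z_t=Dz_t+O(d_t).\tag{4.1}$$

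**Lemma 4.1.** *Let $\{y_t\}_{t\in\mathbb Z}\subset\mathbb R^n$ be bounded, $h\in X_c$ and $\beta>0$. Assume that for all $t$*
$$\rho_1((y_t,y_{t+1}),F)\le\beta,\qquad\|y_t^c-J^th\|\le\beta.$$
*If $y_t=x$ for infinitely many $t>0$, then $\rho(x,\Omega(a))=O(\beta)$.*

*Proof.* The components of $y_t$ satisfy the equations of Proposition 2.2 up to $O(\beta)$. Since the sequence is bounded and two-sided, its components in $X_s$ and $X_u$ are $O(\beta)$. Replace them by zero and replace $y_t^c$ by $J^th$. In each block of $X_f$ replace $y_t^{(i)}$ by $y_{t+i-1}^{(1)}$. We obtain $\hat y_t=y_t+O(\beta)$ with $(\hat y_t,\hat y_{t+1})\in V$.

Each of these pairs is the sum of a point of $F$ and a vector of $V$ of norm $O(\beta)$. The point $(\bar x,\bar x)$ is interior to the cone $F$ relative to $V$. Hence $\hat y_t+C\beta\bar x$ is a trajectory for a suitable constant $C$. It has a cluster point within $O(\beta)$ of $x$. Lemma 4.1 is proved. □

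Let $2\le j\le\max\{n,3\}$ and $H\ge j$ be integers. A date $t$ is *$(H,j)$-quiet* if $H\le t\le T-H$ and $\psi_{t-H}-\psi_{t+H}\le H^{1-j}$. The next lemma is an estimate of Landau–Kolmogorov type.

**Lemma 4.2.** *The dates which are not $(H,j)$-quiet are covered by $O(H^{j-1})$ disjoint intervals of at most $H$ dates each.*

*Assume that $\delta\le H^{-j}$ and that $t$ is $(H,j)$-quiet. Let $Z_t$ be the component of $z_t$ in a sum of real Jordan blocks of $J$ on which $D^j=0$. Then, for $|s|\le H$,*
$$\sum_{t-H\le i<t+H}d_i=O(H^{1-j}),\qquad DZ_t=O(1/H),\qquad Z_{t+s}=Z_t+O(|s|/H).$$
*If $j\ge3$, then also $Z_{t+s}=Z_t+sb+O(s^2/H^2)$, where $b=O(1/H)$ does not depend on $s$.*

*Proof.* A maximal $2H$-separated set of nonquiet dates in $[H,T-H]$ has at most $3H^{j-1}$ elements. This gives the covering.

The bound on $\sum d_i$ follows from (4.1). The function $P(s)=(\mathrm{Id}+D)^sZ_t$, $s\in\mathbb Z$, is a polynomial of degree less than $j$. Iterating (4.1) gives
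$$Z_{t+s}=P(s)+O\big((|s|/H)^{j-1}\big),\qquad |s|\le H.$$
Thus $P=O(1)$ at the integers of $[-H,H]$. Interpolation at $j$ nodes with spacing $\lfloor H/j\rfloor$ shows that the coefficient of $s^i$ in $P$ is $O(H^{-i})$. Since $DZ_t=P(1)-P(0)$, all the assertions follow. Lemma 4.2 is proved. □

We use the following transference theorem [2, Lemma 3]. There is a constant $C_m$ such that, for all $R\ge1$ and $\omega\in\mathbb R^m$, every interval of length $C_m/\eta(R)$ contains an integer $p$ with $\langle p\alpha_i-\omega_i\rangle\le C_m/R$ for all $i$. Averaging improves the accuracy from $1/R$ to $1/R^2$.

**Lemma 4.3.** *There is $C_0\ge1$ with the following property. For all natural numbers $R$ and $N\ge C_0/\eta(R)$ there are probability measures $\mu_j$, $j\in\mathbb Z$, on the even integers such that*
$$|\tau-jN|\le N/4,\qquad S^{-\tau}=\mathrm{Id}+O(1/R)\qquad\text{for }\tau\in\operatorname{supp}\mu_j,\tag{4.2}$$
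$$\sum_\tau\mu_j(\tau)\tau=jN,\qquad\sum_\tau\mu_j(\tau)S^{-\tau}=\mathrm{Id}+O(R^{-2}).\tag{4.3}$$
*Moreover, $\mu_j$ is the unit mass at $jN$ for infinitely many $j>0$.*

*Proof.* Fix an even $q>0$ such that $q\theta\in\mathbb Z+\sum\mathbb Z\alpha_i$ for every eigenvalue $\exp(2\pi i\theta)$ of $S$. Diagonalizing $S$, we find complex matrices $A_i$ such that
$$S^{-qp}=\mathrm{Id}+\sum_i\omega_iA_i+O(\|\omega\|^2)\quad\text{whenever }p\in\mathbb Z,\ p\alpha-\omega\in\mathbb Z^m.\tag{4.4}$$

Let $C_0$ be large and fix $j$. By the transference theorem, each closed orthant of $\mathbb R^{1+m}$ contains a point $(qp-jN,\omega)$ with
$$|qp-jN|\le N/4,\qquad p\alpha-\omega\in\mathbb Z^m,\qquad |\omega_i|\le2C_m/R.$$
Indeed, it suffices to use the targets $\pm C_m/R$; for $m=0$ the claim is obvious. No linear functional is strictly positive on a set which meets every closed orthant. Hence some convex combination of these points is zero. Its weights, placed at the integers $qp$, define $\mu_j$. By (4.4), this measure satisfies (4.2) and (4.3).

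Finally, $S$ generates a relatively compact group, so $\|S^{-jN}-\mathrm{Id}\|\le R^{-2}$ for infinitely many even $j>0$. For these $j$ take the unit mass at $jN$ instead. Lemma 4.3 is proved. □

In the rest of this section and in Section 5, $R$ is a large integer and
$$N=\lceil C_0\max\{R^2,1/\eta(R)\}\rceil.$$

**Lemma 4.4.** *Let $4N\le t\le T-4N$, $Dz_t=O(R^{-2})$, and $d_i=O(R^{-2})$ for $t-4N\le i<t+4N$. Assume that one of the following holds for all $|s|\le4N$:*

(i) *$z_{t+s}=z_t+sb+O(R^{-2})$, where $b=O(1/(RN))$;*

(ii) *$z_{t+s}=z_t+g_su+O(R^{-2})$, where $Su=\pm u$, $g_0=0$, and all increments of the real sequence $g_s$ lie between $b$ and $3b$ for some real $b\ne0$.*

*Then $\rho(x_t,\Omega(a))=O(R^{-2})$.*

*Proof.* For $\sigma=(j+\lambda)N$ with $j\in\mathbb Z$ and $0\le\lambda\le1$, put $\nu_\sigma=(1-\lambda)\mu_j+\lambda\mu_{j+1}$. This measure has mean $\sigma$ and is supported within $5N/4$ of $\sigma$. Also,
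$$\sum_\tau|\nu_\sigma(\tau)-\nu_{\sigma'}(\tau)|\le2|\sigma-\sigma'|/N.\tag{4.5}$$

We claim that there are real numbers $\sigma(v)$, $v\in\mathbb Z$, such that $\sigma(jN)=jN$ whenever $\mu_j$ is a unit mass, and
$$|\sigma(v)-v|\le2N,\qquad|\sigma(v+1)-\sigma(v)|\le3,\tag{4.6}$$
$$\sum_\tau\nu_{\sigma(v)}(\tau)S^{-\tau}z_{t+v-\tau}=z_t+O(R^{-2}).\tag{4.7}$$

In case (i) take $\sigma(v)=v$. Since $\nu_v$ has mean $v$, (4.3) shows that the left side of (4.7) equals
$$z_t+O(R^{-2})+\sum_\tau\nu_v(\tau)(v-\tau)(S^{-\tau}-\mathrm{Id})b.$$
By (4.2), the last sum is $O(N\cdot R^{-1}\cdot(RN)^{-1})=O(R^{-2})$.

In case (ii) we may assume that $b>0$. Extend $g$ to $\mathbb Z$ with increments in $[b,3b]$ and put $\Gamma(v,\sigma)=\sum_\tau\nu_\sigma(\tau)g_{v-\tau}$. The support of $\mu_{j+1}$ lies to the right of that of $\mu_j$, and their means differ by $N$. Therefore $\Gamma(v,\cdot)$ is continuous and piecewise linear, with slopes at most $-b$. It is positive at $v-2N$ and negative at $v+2N$. Let $\sigma(v)$ be its unique zero.

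Since $|\Gamma(v+1,\sigma)-\Gamma(v,\sigma)|\le3b$, we get (4.6). If $\mu_j$ is a unit mass, then $\Gamma(jN,jN)=g_0=0$. Since $S^{-\tau}u=u$ for even $\tau$, (4.7) follows from (4.3). The claim is proved.

Now define
$$y_v=\sum_\tau\nu_{\sigma(v)}(\tau)\,x_{t+v-\tau},\qquad v\in\mathbb Z.$$
Only dates within $13N/4$ of $t$ occur in this sum. By (4.5) and (4.6), the pair $(y_v,y_{v+1})$ differs by $O(1/N)$ from
$$\sum_\tau\nu_{\sigma(v)}(\tau)(x_{t+v-\tau},x_{t+v-\tau+1}).$$
As $F$ is convex and $N\ge R^2$, it lies within $O(R^{-2})$ of $F$.

Choose $h\in\ker D$ with $h=S^tz_t+O(R^{-2})$. By (4.7),
$$y_v^c=S^vh+O(R^{-2})=J^vh+O(R^{-2}).$$
Finally, $y_{jN}=x_t$ for infinitely many $j>0$. Thus Lemma 4.1 applies. Lemma 4.4 is proved. □

**Lemma 4.5.** *Let $w$ be a real sequence on a finite integer interval $I$, let $P$ be a real polynomial of degree at most $n$, and let $\beta>0$. Assume that $|\Delta^2w_t-P(t)|\le\beta$ whenever $t,t+2\in I$. Then, outside $O(1)$ intervals of length $O(N)$, each $t\in I$ has one of the following properties:*

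(i) *$|w_{t+s}-w_t|\le144\beta N^2$ for $|s|\le4N$;*

(ii) *the increments of $w$ on $[t-4N,t+4N]$ lie between $b$ and $3b$ for some $b\neq0$.*

*Proof.* Mark the endpoints of $I$. If $P$ is not constant, mark also the real parts of all complex zeros of $P$ and $P\pm2\beta$. Between consecutive marks, either $|P|\le2\beta$ throughout, or $|P|\ge2\beta$ and $P$ has constant sign. In the second case $\Delta w$ is strictly monotone there, and we add a mark where it changes sign, if it does. There are $O(1)$ marks. Let $t\in I$ be at distance at least $200nN$ from all of them.

Assume that $|P|\le2\beta$ on the piece containing $t$. Then $|\Delta w_{t+s}-\Delta w_t|\le12\beta N$ for $|s|\le4N$. If $|\Delta w_t|\ge24\beta N$, then (ii) holds with $b=\Delta w_t/2$. Otherwise (i) holds.

Assume that $|P|\ge2\beta$ on this piece. Factoring $P$ over $\mathbb C$ gives $1/2\le P(t+s)/P(t)\le2$ for $|s|\le100N$. Hence, for these $s$,
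$$|P(t)|/4\le|\Delta^2w_{t+s}|\le3|P(t)|.$$
Since $\Delta w$ is monotone and keeps its sign on this range, $|\Delta w_t|\ge25N|P(t)|$. On the other hand, $|\Delta w_{t+s}-\Delta w_t|\le12N|P(t)|$ for $|s|\le4N$. So (ii) holds with $b=\Delta w_t/2$. Lemma 4.5 is proved. □

## 5. Proof of Theorem 2.4

Changing $W$ and $U$ by bounded factors, we may take $W=RN$ and $U=R^2N$. Suppose that, for every $\delta$-path, the dates with $\rho(x_t,\Omega(a))>\epsilon$ are covered by at most $Q$ intervals containing at most $L$ dates in all. Passing to the complement and discarding its isolated dates, we see that $(\delta,L+Q+1,Q+1)$ is $\epsilon$-admissible. It therefore suffices to construct such coverings.

Let $\delta\le W^{-k}$. At a $(W,k)$-quiet date, Lemma 4.2 applied to all of $X_c$ gives the hypotheses of Lemma 4.4(i). Hence
$$\rho(x_t,\Omega(a))=O(R^{-2})\quad\text{at every }(W,k)\text{-quiet date}.\tag{5.1}$$
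The covering in Lemma 4.2 now yields (2.1).

Letting $R\to\infty$ in (5.1) and using homogeneity, we also see that every two-sided trajectory with constant $\phi$ lies in $\Omega(a)$. This is the standing hypothesis of [12], stated there as property (1) of Theorem 2.5.

To prove (2.2), assume in addition that $\delta\le U^{-l}$. Discard the dates which are not $(U,l)$-quiet. They lie in $O(U^{l-1})$ intervals of length at most $U$. If $k_1\le l$, then Lemma 4.2 shows that Lemma 4.4(i) applies with $b=0$ at every remaining date, and we are done.

Let $k_1>l$. Then $k=k_1$, and the largest Jordan block is unique, so its eigenvalue is $\pm1$. Choose coordinates on it in which
$$\Delta z_t^{(i)}=z_t^{(i+1)}+O(d_t),\qquad i=1,\dots,k,\qquad z_t^{(k+1)}=0.\tag{5.2}$$
Let $u$ be the first basis vector and put $w_t=z_t^{(1)}$.

Discard also all dates within $4N$ of a date which is not $(R^2,k)$-quiet. Since $R^2\le N\le W$, they lie in $O(W^{k-1})$ intervals of length $O(N)$.

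Let $t$ be a remaining date. Lemma 4.2 with $(H,j)=(R^2,k)$ gives $d_{t+s}=O(R^{-2})$ and $Dz_{t+s}=O(R^{-2})$ for $|s|\le4N$. In particular, $z_{t+s}^{(i)}=O(R^{-2})$ for $i\ge2$. The same lemma with $(H,j)=(U,l)$ controls the other blocks. Thus
$$z_{t+s}=z_t+(w_{t+s}-w_t)u+O(R^{-2}),\qquad|s|\le4N.\tag{5.3}$$

By (5.1), it remains to treat the dates which are not $(W,k)$-quiet. Cover them as in Lemma 4.2, and cut the intervals wherever $\lfloor W^{k-1}\psi_t\rfloor$ changes. We obtain $O(W^{k-1})$ intervals $I$ of length at most $W$. By (4.1), on each of them
$$\sum_{s,\,s+1\in I}d_s=O(W^{1-k}).$$

Solving (5.2) for $i=3,\dots,k$ from the left endpoint of $I$, we find a polynomial $P$ of degree at most $k-3$ such that
$$z_t^{(3)}=P(t)+O(W^{k-3}W^{1-k})=P(t)+O(W^{-2}),\qquad t\in I.$$
Moreover, $\Delta^2w_t=z_t^{(3)}+O(d_t+d_{t+1})$. Since $k\ge3$, Lemma 4.5 applies with $\beta=O(W^{-2})$, and then $\beta N^2=O(R^{-2})$.

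Discard the exceptional intervals of Lemma 4.5. Over all $I$ there are $O(W^{k-1})$ of them, each of length $O(N)$. At each date which is left, (5.3) turns the two alternatives of Lemma 4.5 into the two alternatives of Lemma 4.4. Hence $\rho(x_t,\Omega(a))=O(R^{-2})$ there. Since $NW^{k-1}=W^k/R$, we obtain (2.2). Theorem 2.4 is proved.

## 6. Proof of Theorem 2.5

**The model.** For $\xi\in\mathbb R^{n-1}$ put
$$\iota(\xi)=\frac1n(1,\dots,1)+\frac1{4n^2}\Big(\xi,\,-\sum_i\xi^{(i)}\Big).$$
Let $\phi$ be the sum of the coordinates. Then $\phi(\iota(\xi))=1$, and on the cube $[-2,2]^{n-1}$ all coordinates of $\iota(\xi)$ are at least $1/(2n)$.

In case (a) write $\xi=(w^{(1)},\dots,w^{(k)},\zeta_1,\dots,\zeta_m)$ with $\zeta_j\in\mathbb C=\mathbb R^2$. In case (b) write $\xi=(w^{(1)},\dots,w^{(k)},v)$. Let $\Pi$ be the polytope of pairs $(\xi,\tilde\xi)$ of points of the cube which satisfy
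$$\tilde w^{(i)}=w^{(i)}+w^{(i+1)}\quad(i<k),\qquad\tilde w^{(k)}=w^{(k)}\tag{6.1}$$
and, in the respective cases,
$$\tilde\zeta_j=\exp(2\pi i\alpha_j)\zeta_j,\qquad w^{(1)}+\sum_j\operatorname{Re}\zeta_j\le m+1,\tag{6.2a}$$
$$\tilde v\le v+1-w^{(1)}.\tag{6.2b}$$
Let $F$ be the cone generated by the pairs $(\iota(\xi),\iota(\tilde\xi))$ with $(\xi,\tilde\xi)\in\Pi$, and set
$$\mathcal A=\{(x,y)\in X\times X:\ x\ge x',\ y\le y'\text{ for some }(x',y')\in F\}.$$

This is a model, and its facet is $F$. All inequalities defining $\Pi$ are strict at the origin, so $\phi$ is strictly complementary with $\bar x=\iota(0)$. The map $J$ consists of two Jordan blocks with eigenvalue $1$, of sizes $1$ and $k$, and of the $m$ rotations. The assertion on rationality is clear.

**A bound on the turnpike set.** Define $g$ on $X$ by $g(0)=0$ and
$$g(h\iota(\xi))=h\Big(w^{(1)}+\sum_j|\zeta_j|-m-1\Big),\qquad h>0,$$
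where the sum is empty in case (b). Since $h$ and $h\xi$ are linear functions of the point $h\iota(\xi)$, the function $g$ is Lipschitz, with a constant depending only on $n$. We claim that
$$g\le0\quad\text{on }\Omega(a).\tag{6.3}$$

Along any trajectory $\phi$ converges. By a diagonal argument, each nonzero cluster point therefore lies on a two-sided sequence $h\iota(\xi_t)$ with $(\xi_t,\xi_{t+1})\in\Pi$. By (6.1), $w_t^{(1)}$ is a bounded polynomial in $t$, so it is constant. In case (a) the multiples of $\alpha$ are dense modulo $\mathbb Z^m$, and (6.2a) gives $w^{(1)}+\sum|\zeta_j|\le m+1$. In case (b) the boundedness of $v_t$ gives $w^{(1)}\le1$. This proves (6.3).

**The excursions.** Fix $L\ge0$ and put $\beta=(8(m+1)R)^{-2}$. Choose integers $0=t_0<t_1<\cdots$ with $t_{i+1}-t_i>L+3W$. In case (a), let $r$ attain the minimum defining $\eta(R)$, and require also that
$$\langle t_i\,r\cdot\alpha\rangle\ge3/8,\qquad i\ge1.$$
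This is possible because $r\cdot\alpha$ is irrational. Set $f(s)=(\max\{1-s^2,0\})^k$ and
$$w_t=(1+\beta)\sum_{i\ge1}f\Big(\frac{t-t_i}{W}\Big),\qquad w_t^{(j)}=\Delta^{j-1}w_t,\qquad e_t=|\Delta^kw_t|.$$
The derivative $f^{(k-1)}$ is Lipschitz, so $\Delta^jw_t=O(W^{-j})$ for $j\le k$. Also $0\le w_t\le1+\beta$, and
$$w_t>1\ \text{ implies }\ |t-t_i|<W\sqrt\beta\ \text{ for some }i\ge1.\tag{6.4}$$

In case (a) put $\zeta_{j,t}=\exp(2\pi it\alpha_j)$. The inequality in (6.2a) is clear when $w_t\le1$. If $w_t>1$, then $|t-t_i|\eta(R)\le1/8$ by (6.4), and so $\langle t\,r\cdot\alpha\rangle\ge1/4$. Hence $\langle t\alpha_j\rangle\ge1/(4mR)$ for some $j$, and
$$1-\operatorname{Re}\zeta_{j,t}\ge8\langle t\alpha_j\rangle^2\ge\beta.$$
Thus (6.2a) holds at every date.

In case (b) put $v_0=0$ and $v_{t+1}=\min\{0,v_t+1-w_t\}$. By (6.4), one excursion lowers $v$ by at most $\beta(2W\sqrt\beta+1)<1$. After any date with $w_t=0$, the value of $v$ is again zero. Thus $v_t\in[-1,0]$ and (6.2b) holds.

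For large $R$ we have obtained, in both cases, a sequence $\xi_t$ in the cube with the following property. If $\tilde\xi_t$ is $\xi_{t+1}$ with its coordinate $w^{(k)}$ replaced by $w_t^{(k)}$, then
$$(\xi_t,\tilde\xi_t)\in\Pi,\qquad\|\xi_{t+1}-\tilde\xi_t\|=e_t=O(W^{-k}).\tag{6.5}$$
If $i\ge1$ and $|t-t_i|\le W\sqrt{\beta/(4k)}$, then $w_t\ge(1+\beta)(1-\beta/4)$, and hence
$$g(\iota(\xi_t))\ge\beta/2.\tag{6.6}$$
Each excursion contains at least $cW/R$ such dates. All constants here depend only on $n$.

**The bound for $\delta$.** By (6.5), every initial segment of $\{\iota(\xi_t)\}$ is a $CW^{-k}$-path with $\psi=\phi$. By (6.3) and (6.6), this sequence is at distance more than $cR^{-2}$ from $\Omega(a)$ at infinitely many dates. So no triple with $\delta\ge CW^{-k}$ is $cR^{-2}$-admissible.

**The bounds for $L$ and $Q$.** Put $h_0=1$, $h_{t+1}=h_t/(1+e_t)$ and $x_t=h_t\iota(\xi_t)$. The coordinates of $\iota(\tilde\xi_t)$ are at least $1/(2n)$, so (6.5) gives $\iota(\xi_{t+1})\le(1+e_t)\iota(\tilde\xi_t)$. Hence $x_{t+1}\le h_t\iota(\tilde\xi_t)$, and $\{x_t\}$ is an exact trajectory.

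One excursion contributes $O(W^{1-k})$ to $\sum e_t$. Therefore $h_t$ stays above a positive constant during the first $M=\lfloor W^{k-1}\rfloor$ excursions. In these excursions $\rho(x_t,\Omega(a))>cR^{-2}$ at all the dates in (6.6).

Apply this construction with the number $L$ of a given $cR^{-2}$-admissible triple. None of the intervals $\{a_i,\dots,b_i\}$ contains one of these dates, so $L\ge cMW/R$. In particular, none of them contains any of $t_1,\dots,t_M$. Each of the $M$ gaps $(t_{i-1},t_i)$ has more than $L$ dates, so it meets one of the intervals. Hence $Q\ge M$. After decreasing $c$, we obtain assertion 1.

**The perturbed model.** Replace the last equation of (6.1) by $|\tilde w^{(k)}-w^{(k)}|\le\sup_te_t$, and construct $\mathcal B$ from the resulting polytope in the same way.

Let $(x,y)\in\mathcal B$. Resetting the coordinate $\tilde w^{(k)}$, we find $(x',y')\in F$ with $x'\le x$ such that the positive part of $y-y'$ has norm $O(W^{-k}\|x\|)$. The pair $(x,\min\{y,y'\})$ belongs to $\mathcal A$, which gives the required distance bound.

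The sequence $\iota(\xi_t)$ is a trajectory of $\mathcal B$. Any cluster point of $\{\iota(\xi_{t_i})\}$ is a unit vector with $g=\beta$. By (6.3), assertion 2 follows. Theorem 2.5 is proved.

## 7. Proofs of Theorem 2.3, Corollary 2.6 and Proposition 2.7

*Proof of assertion 1 of Theorem 2.3.* By Proposition 2.2, $k_1\le n-1$.

Assume first that $k_1=n-1$. Then $X_c=\mathbb R^n$ and $S^2=\mathrm{Id}$. Let $H$ be a large integer, let $\delta\le H^{1-n}$, and let $t$ be $(H,n-1)$-quiet. By Lemma 4.2, $d_t$ and $d_{t+1}$ are $O(1/H)$, and $x_t=h+O(1/H)$ for some $h\in\ker D$. Hence
$$x_{t+1}=Sh+O(1/H),\qquad x_{t+2}=h+O(1/H).$$
Lemma 4.1, applied to the periodic sequence $\{S^vh\}_{v\in\mathbb Z}$, gives $\rho(x_t,\Omega(a))=O(1/H)$. Taking $H$ of order $1/\epsilon$, we obtain the exponents $n-1$, $n-1$ and $n-2$ for $1/\delta$, $L$ and $Q$. For $n\ge5$ these do not exceed $\kappa_n$, $\kappa_n-1/2$ and $\kappa_{n-1}$.

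Now let $k_1\le n-2$. We use (2.2) with $R$ of order $\epsilon^{-1/2}$. Put $\bar m=\max\{m,2\}$. By (A3), $W\le R^{\bar m+1+o(1)}$ and $U\le R^{\bar m+2+o(1)}$. It suffices to show that
$$k(\bar m+1)\le2\kappa_n,\qquad(k-1)(\bar m+1)\le2\kappa_{n-1},\tag{7.1}$$
$$l(\bar m+2)\le2\kappa_n-1,\qquad(l-1)(\bar m+2)\le2\kappa_{n-1}.\tag{7.2}$$

The map $J$ has a real block of size one and at least $2m$ nonreal blocks, which come in conjugate pairs. Since $n\ge5$, this gives $k\le n-2$, $2\bar m\le n-1$ and $2l\le n-1$. Counting dimensions, we also get
$$n\ge k_1+2m+1\ \text{ if }k_1\ge2,\qquad n\ge2k_2+2m-1\ \text{ if }k_2\ge2.\tag{7.3}$$
For the first inequality, note that a nonreal largest block gives $n\ge1+2k_1+2(m-1)$.

If $\bar m=2$ or $k=3$, the left sides of (7.1) are at most $3(n-2)$ and $3(n-3)$. Otherwise $k+2(\bar m+1)\le n+1$ by (7.3). The arithmetic-geometric mean inequality then bounds them by $(n+1)^2/8$ and $n^2/8$. They are integers, so (7.1) holds.

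If $\bar m=2$ or $l=2$, the left sides of (7.2) are at most $3n-7$ and $3n-9$. Otherwise (7.3) gives $n\ge11$ and $l+\bar m+2\le(n+5)/2$. The left sides are then at most
$$\frac{(n+5)^2}{16}\le\frac{(n+1)^2}{8}-2\qquad\text{and}\qquad\frac{(n+3)^2}{16}\le\frac{n^2}{8}.$$
Thus (7.2) holds, and assertion 1 is proved.

*Proof of assertion 2 of Theorem 2.3.* Apply Theorem 2.5 with $R=\lfloor\sqrt{c/\epsilon}\rfloor$, so that every $\epsilon$-admissible triple is $cR^{-2}$-admissible. Case (b) gives a rational model satisfying (A3) in which the exponents of $1/\delta$, $L$ and $Q$ are at least
$$\tfrac32(n-2),\qquad\tfrac32(n-2)-\tfrac12,\qquad\tfrac32(n-3).$$
This suffices for $n\le19$.

For $n\ge20$ use also case (a), with $m=j-1$ and $k=n+1-2j$. By Dirichlet's theorem $W\ge R^j$, so the exponents are at least
$$\tfrac12j(n+1-2j),\qquad\tfrac12j(n+1-2j)-\tfrac12,\qquad\tfrac12j(n-2j).$$
If $s$ is an integer and $j$ is an integer nearest to $s/4$, then
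$$j(s-2j)=s^2/8-2(j-s/4)^2=\lfloor s^2/8\rfloor.$$
Take $s=n+1$ for $\delta$ and $L$, and $s=n$ for $Q$. In both cases $m\ge1$ and $k\ge3$.

The vector $\alpha$ is at our disposal, so we may choose it to satisfy (A3). To obtain a rational model instead, take distinct primes $p_\nu=a_\nu^2+b_\nu^2\equiv1\pmod4$ and put
$$\exp(2\pi i\alpha_\nu)=\frac{a_\nu+ib_\nu}{a_\nu-ib_\nu},\qquad\nu=1,\dots,m.$$
By unique factorization in $\mathbb Z[i]$, these numbers are multiplicatively independent. Hence $1,\alpha_1,\dots,\alpha_m$ are rationally independent. Theorem 2.3 is proved.

*Proof of Corollary 2.6.* By Baker's theorem [1], a nonzero linear form in fixed logarithms of algebraic numbers, with integer coefficients bounded by $B\ge2$, has modulus at least $B^{-C}$, where $C$ depends only on the logarithms. For a rational model apply this to $2\pi i,2\pi i\alpha_1,\dots,2\pi i\alpha_m$. We get $\eta(R)\ge R^{-O(1)}$ for large $R$, and (2.1) gives assertion 1.

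For assertion 2 use Theorem 2.5(a) with $k=3$ and $m=1$. Its constants do not depend on $\alpha$. For each $R_0$, the set of $\alpha\in\mathbb R$ such that $C\eta(R)^3<f(cR^{-2})$ for some integer $R\ge R_0$ is open and contains $\mathbb Q$. By Baire's theorem, some irrational $\alpha$ satisfies this inequality for infinitely many $R$. Since $W^{-3}\le\eta(R)^3$, Corollary 2.6 is proved.

*Proof of Proposition 2.7.* By (P1), the cone $\Omega(a)$ is the ray through $\bar x$. Every vector $y$ of $X_f$ or of $\ker D$ is a cluster point of a bounded sequence with $(y_t,y_{t+1})\in V$. Indeed, take a periodic sequence in the first case and $S^ty$ in the second. For small $\tau>0$ the sequence $\bar x+\tau y_t$ is a trajectory, so $y\in\mathbb R\bar x$.

Since $\phi$ vanishes on $X_f$, we get $X_f=\{0\}$. Since $\ker D$ is a line and $J$ has a block of size one, $X_c=\mathbb R\bar x$. Thus $\rho(x_t,\Omega(a))$ is bounded by a constant times the norms of the components of $x_t$ in $X_s$ and $X_u$. By (4.1) and Proposition 2.2, there is $\lambda\in(0,1)$ such that every $\delta$-path satisfies
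$$\rho(x_t,\Omega(a))=O\Big(\delta+\lambda^t+\lambda^{T-t}+\sum_s\lambda^{|t-s|}(\psi_s-\psi_{s+1})\Big).$$
The terms other than $\delta$ have a bounded sum over $t$. Hence, if $\delta\le\epsilon/C$ with $C$ large, the left side exceeds $\epsilon$ at only $O(1/\epsilon)$ dates. Proposition 2.7 is proved.
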